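# Random Margins and Active Constraints with Applications to Optimal Error Bounds for Support Vector Machines with Arbitrary Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the support vector machine (SVM) with an arbitrary convex regularizer or convex constraint on the weight vector. For bounded features and weights, the classical hard-margin SVM trained on $m$ examples has error $O(1/m)$, but a convex constraint can make the error larger by a factor $\ln m$. We prove that this loss disappears when the required margins are drawn independently and uniformly from $[0,1]$. Let the weights lie in a $p$-uniformly convex Banach space and the features in the dual unit ball. With probability at least $1-\delta$, the solution $\hat w$, whenever it exists and is unique, has error $O\big((\|\hat w\|^p+\ln(3/\delta))/m\big)$. The constant does not depend on the regularizer, no Slater condition is needed, and the order is optimal in Hilbert spaces and in $\ell_p$, $p\ge2$. We also obtain a soft-margin version. Conversely, the rate $1/m$ holds uniformly over convex regularizers on each ball only if the space is super-reflexive. The upper bounds rest on a dimension-free estimate for the active constraints of a convex program with a randomly perturbed right-hand side.

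## 1. Introduction

Lagrange multipliers connect the optimization theory of the SVM with its statistical theory. For the classical hard-margin problem, the multipliers satisfy $\sum_i\lambda_i=\|\hat w\|^2$. Hanneke and Kontorovich [9] recently used this identity to prove that, for features in the unit ball of a Hilbert space, the test error is
$$O\Big(\frac{\|\hat w\|^2+\ln(1/\delta)}{m}\Big) \tag{1.1}$$
with probability at least $1-\delta$. This order is optimal.

Nam, Sandine and Tran-Dinh [17] proposed to regularize the SVM by a convex constraint $w\in\Theta$ or by a general convex term in the objective, and they developed the duality theory of these models. It is natural to ask how well the resulting classifiers predict. Here the multipliers need not exist, and their sum is not controlled by $\|\hat w\|$ when they do.

For a general regularizer, the best guarantees we know of are those valid for all large-margin hyperplanes. In a Hilbert space, the sharp bound of this kind is due to Larsen and Schalburg [14]. It has an extra factor $\ln(em/\|\hat w\|^2)$, which is necessary by [7]. For other norms, see [12]. The scenario theory of Campi and Garatti [4, 5] gives bounds without this factor for arbitrary convex programs, but in terms of the dimension or of the observed number of support constraints, which can equal $m$. Lauer [16] obtained dimension-free scenario bounds from uniform margin theory. The logarithm is not an artifact of these methods: Example 4.5 shows that it occurs in the constrained SVM of [17].

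In the first part of this paper, we minimize an arbitrary convex function subject to $\langle a_i,w\rangle\ge c_i+s\zeta_i$, where $\|a_i\|\le1$ and the $\zeta_i$ are independent. In dimension $d$, it is classical that at most $d$ such constraints are active, almost surely. Theorem 3.7 replaces $d$ by the size of the solution. For exponential noise in a $p$-uniformly convex space, a unique solution has $O(\|\hat w\|^p/s^p+\ln(1/\delta))$ active constraints, except with probability $\delta$. For uniform noise, the same bound holds for a weighted count.

In the second part, we apply this estimate to the SVM with random margins. Theorem 4.1 gives the order (1.1) for each convex regularizer, on the event that the solution is unique, with a constant independent of the regularizer. It extends to soft margins and to every uniformly convex geometry. Theorem 4.6 shows that the rate $1/m$, uniformly over convex regularizers on each ball, characterizes super-reflexive spaces. These theorems concern the randomized problem, so they do not contain the result of [9] on the unperturbed classical SVM.

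Our proof reveals the random right-hand side gradually, always testing a constraint that the current conditional mean of the solution might violate. We owe to [9] the idea of revealing coordinates chosen through the mean solution and paying for them with its variance. There, the coordinate is supplied by the multiplier identity. We replace that identity by a barycenter argument, a maximal inequality, and an estimate for a single test, none of which involves multipliers. Exponential perturbations of the right-hand side were used for a different purpose by Kelner and Spielman [13].

Section 2 collects the tools we need. Section 3 proves the estimate for active constraints. Section 4 derives the error bounds and shows that randomization, convexity and super-reflexivity are each needed.

Throughout, $X$ is a real Banach space with dual $X^*$, $\mathcal H$ is a real Hilbert space, $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$, and $t_+=\max\{t,0\}$. An optimal solution is required to have a finite objective value. As is customary, we assume that unique solvability and the solution depend measurably on the data.

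## 2. Tools from Convex Analysis and Banach Space Geometry

### 2.1. Definitions and known results

**Definition 2.1.** Let $p\ge2$. A lower semicontinuous convex function $\Psi\colon X\to[0,\infty]$ is called a *$p$-potential* if
$$\Psi\Big(\frac{u+v}2\Big)+\Big\|\frac{u-v}2\Big\|^p\le\frac{\Psi(u)+\Psi(v)}2\quad\text{for all }u,v\in X. \tag{2.1}$$
The space $X$ is *$p$-uniformly convex* if a constant multiple of $\|\cdot\|^p$ is a $p$-potential.

**Example 2.2.** The following potentials are standard.

(a) In $\mathcal H$, the function $\|w\|^2$ is a $2$-potential. In $L_p$ with $p\ge2$, the function $\|w\|^p$ is a $p$-potential by Clarkson's inequality.

(b) In $L_r$ and in the Schatten class $S_r$ with $1<r\le2$, the function $\|w\|_r^2/(r-1)$ is a $2$-potential [2].

(c) Let $d\ge3$ and $r=1+1/\ln d$. By (b), the function $e^2(\ln d)\|w\|_r^2$ is a $2$-potential for the $\ell_1$-norm on $\mathbb R^d$ and for the nuclear norm on $d\times d$ matrices. It is at most $e^2(\ln d)\|w\|_1^2$.

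A Banach space is *super-reflexive* if every Banach space finitely representable in it is reflexive. We use this notion only through the next two results.

**Theorem 2.3** (Pisier [18]). *If $X$ is super-reflexive, then there are $p\ge2$ and an equivalent norm $|\cdot|$ such that $|\cdot|^p$ is a $p$-potential on $X$.*

**Theorem 2.4** (James [10]). *If $X$ is not super-reflexive, then for every $n$ there are $u_1,\dots,u_n$ in the unit ball of $X$ and $u_1^*,\dots,u_n^*$ in the unit ball of $X^*$ such that $\langle u_k^*,u_l\rangle=\frac12$ for $k\le l$ and $\langle u_k^*,u_l\rangle=0$ for $k>l$.*

The following lemma is a version of the martingale inequality in [18].

**Lemma 2.5.** *Let $\Psi$ be a $p$-potential, let $a_1,\dots,a_m$ lie in the unit ball of $X^*$, and let $W$ be a bounded random element of $X$ with $\mathbb E\Psi(W)<\infty$. Put $f=(\langle a_i,W\rangle)_{i\le m}$ and $M_n=\mathbb E[f\mid\mathcal F_n]$ for a filtration $(\mathcal F_n)_{n\ge0}$. Then*
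$$\sum_{n\ge0}\mathbb E\|M_{n+1}-M_n\|_\infty^p\le2^{p-1}\,\mathbb E\Psi(W).$$

*Proof.* Let $\Phi$ be the lower semicontinuous hull on $\mathbb R^m$ of
$$z\mapsto\inf\{\Psi(w)\mid\langle a_i,w\rangle=z_i\text{ for all }i\}.$$
Then $\Phi$ is a $p$-potential for $\|\cdot\|_\infty$, and $\Phi(f)\le\Psi(W)$. Jensen's inequality gives $\mathbb E\Phi(M_n)\le\mathbb E\Psi(W)$ and $\mathbb E\Phi(M_n)\le\mathbb E\Phi\big(\frac12(M_n+M_{n+1})\big)$. By (2.1),
$$2^{-p}\,\mathbb E\|M_{n+1}-M_n\|_\infty^p\le\tfrac12\big(\mathbb E\Phi(M_{n+1})-\mathbb E\Phi(M_n)\big).$$
Summing over $n$ proves the lemma. ∎

### 2.2. Convex programs with a varying right-hand side

Let $h\colon X\to\overline{\mathbb R}$ be convex, and let $a_1,\dots,a_m\in X^*$ satisfy $\|a_i\|\le1$. For $b\in\mathbb R^m$, consider
$$\begin{cases}\displaystyle\min_{w\in X}&h(w),\\ \text{s.t.}&\langle a_i,w\rangle\ge b_i\ \text{ for }i=1,\dots,m.\end{cases} \tag{2.2}$$
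A convex constraint $w\in\Theta$ is included by adding its indicator function to $h$. Let $D$ be the set of $b$ for which (2.2) has exactly one optimal solution $\hat w(b)$. For $b\in D$, define the scores and the active set by
$$f_i(b)=\langle a_i,\hat w(b)\rangle,\qquad I(b)=\{i\mid f_i(b)=b_i\}.$$
The convexity of $h$ enters our upper bounds only through the next lemma.

**Lemma 2.6.**

(a) *If $b\in D$, then $\hat w(b)$ remains the unique optimal solution when any inactive constraints are deleted. In particular, the solution and the active set do not change when $b_i$, with $i\notin I(b)$, is replaced by any number smaller than $f_i(b)$.*

(b) *Let $b$ be a random element of $D$ with $f(b)$ bounded, and let $\bar f=\mathbb Ef(b)$. If $\bar f\ge b$ coordinatewise almost surely, then $f(b)=\bar f$ almost surely.*

*Proof.* (a) Suppose that $w\ne\hat w(b)$ satisfies the active constraints and that $h(w)\le h(\hat w(b))$. For small $t>0$, the point $\hat w(b)+t(w-\hat w(b))$ is then a second optimal solution of (2.2), a contradiction.

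(b) Suppose that $G=\{b\in D\mid b\le\bar f,\ f(b)\ne\bar f\}$ has positive probability. The conditional mean of $f$ on $G$ is again $\bar f$. The mean of a random vector in $\mathbb R^m$ lies in the convex hull of any set that contains the vector almost surely. Hence $\bar f=\sum_k\theta_kf(b^k)$ is a finite convex combination with $b^k\in G$.

The point $\bar w=\sum_k\theta_k\hat w(b^k)$ has scores $\bar f$. It therefore satisfies the constraints for each $b^k$ and differs from each $\hat w(b^k)$. By uniqueness, $h(\bar w)>h(\hat w(b^k))$ for all $k$, which contradicts convexity. ∎

## 3. Active Constraints and Lagrange Multipliers via Random Perturbations

### 3.1. Problem statement

Fix a $p$-potential $\Psi$, which need not be related to $h$. Fix also $c\in\mathbb R^m$ and $s>0$. We consider (2.2) with
$$b_i=c_i+s\zeta_i,$$
where the $\zeta_i$ are independent and follow one of two models:

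- **(U)** $\zeta_i$ is uniform on $\mathcal Z=(0,1)$, and $\omega(t)=(1-t)^p$.
- **(E)** $\zeta_i$ is standard exponential on $\mathcal Z=(0,\infty)$, and $\omega(t)=1$.

Our goal is to bound, on the event $\{b\in D\}$, the weighted number of active constraints
$$N=\sum_{i\in I(b)}\omega(\zeta_i).$$
We regard all quantities as functions of $\zeta\in\mathcal Z^m$ and use the normalized scores $g_i=(f_i-c_i)/s$. Thus $g_i\ge\zeta_i$, with equality exactly when $i$ is active. We write $(y,\zeta_{-i})$ for the vector obtained from $\zeta$ by replacing $\zeta_i$ with $y$.

**Definition 3.1.** An event $A\subset\{b\in D\}$ is *saturated* if $(y,\zeta_{-i})\in A$ whenever $\zeta\in A$, the index $i$ is inactive at $\zeta$, $y\in\mathcal Z$, and $y<g_i(\zeta)$.

By Lemma 2.6(a), every subevent of $\{b\in D\}$ defined in terms of $\hat w$ and $N$ is saturated.

**Lemma 3.2.** *Let $A$ be saturated. For each $i$ there is a function $S_i\ge0$ of $\zeta_{-i}$ such that*
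$$\mathbf 1_A(y,\zeta_{-i})\,\big(g_i(y,\zeta_{-i})-y\big)=(S_i-y)_+\quad\text{for all }y\in\mathcal Z. \tag{3.1}$$

*Proof.* Fix $\zeta_{-i}$. If there is no $y$ such that $(y,\zeta_{-i})\in A$ with $i$ inactive, put $S_i=0$. Otherwise, put $S_i=g_i(y,\zeta_{-i})$ for such a $y$. Two choices of $y$ give the same value, by Lemma 2.6(a) applied at the larger one.

For $y<S_i$, saturation and Lemma 2.6(a) give $(y,\zeta_{-i})\in A$ and $g_i=S_i$. For $y\ge S_i$, either $(y,\zeta_{-i})\notin A$ or $i$ is active, so both sides of (3.1) vanish. ∎

### 3.2. Revealing the right-hand side

Define $0=t_0<t_1<\cdots$ by $\mathbb P(\zeta_i>t_j)=2^{-j}$, and put
$$\Delta_j=(t_j,t_{j+1}],\qquad\ell_j=t_{j+1}-t_j,\qquad\pi_j=\mathbb P(\zeta_i\in\Delta_j\mid\zeta_i\le t_{j+1})=\frac1{2^{j+1}-1}.$$
We have $\ell_j=2^{-j-1}$ in (U) and $\ell_j=\ln2$ in (E). In both models the density varies by at most a factor $2$ on each $\Delta_j$, and
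$$\tfrac12\ell_j\le\ell_{j+1}\le\ell_j\le1,\qquad2^{-j-1}\le\pi_j\le2^{-j},\qquad\omega\le(2\ell_j)^p\text{ on }\Delta_j. \tag{3.2}$$

In this subsection, $A$ is a saturated event of positive probability on which $\|\hat w\|$ and $\Psi(\hat w)$ are bounded. Let $P_J$ be the law of $\zeta$ conditioned on $\max_i\zeta_i\le t_J$, with $J$ so large that $P_J(A)>0$. Put
$$Q=P_J(\,\cdot\mid A).$$

We reveal information about $\zeta$ by a sequence of tests. At each moment, an index is either *open* or *found*. An open index has a *ceiling*, which is a known upper bound for $\zeta_i$. Initially all indices are open with ceiling $t_J$. Let $\mathcal F_n$ be generated by the first $n$ answers, and let
$$M_n=\mathbb E_Q[g\mid\mathcal F_n]\in\mathbb R^m.$$
Step $n+1$ is as follows.

1. Choose the smallest open $i$ whose ceiling, say $t_{j+1}$, is greater than $M_{n,i}$. If there is none, stop.
2. *Test the pair $(i,j)$.* If $\zeta_i\in\Delta_j$, the answer is the value of $\zeta_i$, and $i$ becomes found. Otherwise the answer is "no", and the ceiling of $i$ becomes $t_j$.

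Each pair is tested at most once, so there are at most $mJ$ steps. The filtration is kept constant after the last one. Each test is determined by the earlier answers. Hence, under $P_J$ and given $\mathcal F_n$, the open coordinates are independent, each with its original law conditioned to be at most its ceiling.

**Lemma 3.3.** *The following hold $Q$-almost surely.*

(a) *Every active index is found.*

(b) *If $j<J$ and $g_i\le t_j$, then $(i,j)$ is tested.*

*Proof.* Let $M$ be the final conditional mean. If $i$ is found, then $M_i\ge\zeta_i$, because $\zeta_i$ is known and $g_i\ge\zeta_i$. If $i$ remains open, then $M_i$ is at least its ceiling, so again $M_i\ge\zeta_i$. Lemma 2.6(b), applied to the conditional law of $Q$ given all answers, yields $g=M$.

Thus, for an index that remains open, $g_i$ is at least the final ceiling. This ceiling is almost surely greater than $\zeta_i$, which proves (a).

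Now let $g_i\le t_j$. If $i$ remains open, its final ceiling is at most $t_j$. If $i$ is found, it is found below $\Delta_j$, since $\zeta_i\le g_i$. In both cases $(i,j)$ was tested. ∎

Define
$$T=\sum_{i=1}^m\sum_{j=0}^{J-1}\ell_j^p\pi_j\,Q\big((i,j)\text{ is tested}\big),\qquad V=\sum_{i=1}^m\sum_{j=0}^{J-1}\ell_j^p\pi_j\,Q(g_i\le t_j).$$
Lemma 3.3(b) gives $V\le T$. The next lemma is a reverse estimate: the procedure makes few unnecessary tests.

**Lemma 3.4.** *We have $T\le4^{p+2}\,(V+2^{1-J}m)$.*

*Proof.* If $(i,j)$ is tested at step $n+1$, then
$$\mathbb E_Q[(t_{j+2}-g_i)_+\mid\mathcal F_n]\ge t_{j+2}-M_{n,i}>\ell_{j+1}.$$
The event that this test occurs at step $n+1$ belongs to $\mathcal F_n$, and these events are disjoint for different $n$. Since $g_i>0$, we get
$$\ell_{j+1}\,Q\big((i,j)\text{ is tested}\big)\le\mathbb E_Q(t_{j+2}-g_i)_+\le\sum_{k=1}^{j+2}\ell_{k-1}\,Q(g_i\le t_k).$$
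Substitute this into the definition of $T$. By (3.2), the coefficient of $Q(g_i\le t_k)$ is at most
$$\ell_{k-1}\sum_{j\ge\max\{k-2,0\}}\frac{\ell_j^p\pi_j}{\ell_{j+1}}\le2\ell_k\cdot2(4\ell_k)^{p-1}\cdot16\pi_k=4^{p+2}\ell_k^p\pi_k.$$
The terms with $k<J$ sum to at most $4^{p+2}V$. Those with $k=J$ and $k=J+1$ sum to at most $4^{p+2}2^{1-J}m$. ∎

We now examine one test. Fix the first $n$ answers, and suppose that the next pair is $(i,j)$. Let $P'$ and $Q'=P'(\cdot\mid A)$ be the corresponding conditional laws of $P_J$ and $Q$. Let $\kappa$ be the Kullback–Leibler divergence of the law of the next answer under $Q'$ from its law under $P'$. Put
$$\alpha=Q'(g_i\le t_j),\qquad q=Q'(\zeta_i\in\Delta_j),\qquad v=\mathbb E_{Q'}|M_{n+1,i}-M_{n,i}|^p.$$
The next lemma says that if the score is likely to lie below $\Delta_j$, then the test must either move the mean or use up entropy.

**Lemma 3.5.** *For every $\varepsilon\in(0,1]$,*
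$$q\le2\pi_j+\kappa\qquad\text{and}\qquad\pi_j\alpha\le25\varepsilon\pi_j+\frac{17\kappa}\varepsilon+\frac{8v}{\varepsilon^{p-1}\ell_j^p}.$$

*Proof.* Write $\pi,\ell,\Delta$ for $\pi_j,\ell_j,\Delta_j$, and let $\mu=M_{n,i}<t_{j+1}$. For $y\in\Delta$, let
$$\rho(y)=\frac{P'((y,\zeta_{-i})\in A)}{P'(A)}$$
be the likelihood ratio of the answer $y$. Let $u(y)\ge y$ be the value of $M_{n+1,i}$ after this answer, with $u(y)=y$ if $\rho(y)=0$. Put
$$d=\mathbb E_{P'}\big[\,|\rho(\zeta_i)-1|\,;\ \zeta_i\in\Delta\big]\ge|q-\pi|.$$

The Fenchel inequality gives $\lambda(\rho-1)\le(\rho\ln\rho-\rho+1)+(e^\lambda-1-\lambda)$. Take $\lambda=\pm\varepsilon$ and use $e^\lambda-1-\lambda\le\lambda^2$. The function $\rho\ln\rho-\rho+1$ is nonnegative, and its $P'$-mean over all answers is $\kappa$. Hence
$$d\le\varepsilon\pi+\kappa/\varepsilon. \tag{3.3}$$
The case $\varepsilon=1$ proves $q\le2\pi+\kappa$.

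Under $P'$, the variable $\zeta_i$ is independent of $\zeta_{-i}$. Integrating (3.1) gives
$$\Gamma(y):=\rho(y)\big(u(y)-y\big)=\frac{\mathbb E_{P'}(S_i-y)_+}{P'(A)},\qquad y\in\Delta.$$
With $\beta=P'(S_i>t_j)/P'(A)$, it follows that
$$\Gamma(y)-\Gamma(y')\le\beta\,(y'-y)\quad\text{for }y<y'\text{ in }\Delta. \tag{3.4}$$
Identity (3.1) also gives $Q'(\zeta_i\le t_j<g_i)=(1-\pi)\beta$. Since $g_i\ge\zeta_i$, we obtain
$$\alpha=1-q-(1-\pi)\beta=(1-\pi)(1-\beta)+\pi-q\le(1-\beta)_++d. \tag{3.5}$$

It remains to bound $(1-\beta)_+$. Let $\mu'=\max\{\mu,t_j\}\in[t_j,t_{j+1}]$, and define
$$e(y)=\Gamma(y)-(\mu'-y)=\rho(y)\big(u(y)-\mu'\big)+\big(\rho(y)-1\big)(\mu'-y).$$
Because $u(y)\ge t_j$, we have $|u(y)-\mu'|\le|u(y)-\mu|$. Therefore
$$|e(y)|\le\rho(y)|u(y)-\mu|+\ell\,|\rho(y)-1|. \tag{3.6}$$
For $y$ in the lower half of $\Delta$, inequality (3.4) gives $e(y+\ell/2)-e(y)\ge(1-\beta)\ell/2$. Thus
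$$\int_\Delta|e(y)|\,dy\ge(1-\beta)_+\ell^2/4.$$
The $P'$-density of $\zeta_i$ on $\Delta$ is at least $\pi/(2\ell)$. Integrating (3.6) against this density yields
$$\frac{\pi(1-\beta)_+}8\le\mathbb E_{Q'}\Big[\frac{|u(\zeta_i)-\mu|}\ell\,;\ \zeta_i\in\Delta\Big]+d\le\varepsilon q+\frac v{\varepsilon^{p-1}\ell^p}+d,$$
where we used $x\le\varepsilon+\varepsilon^{1-p}x^p$ for $x\ge0$. By (3.5),
$$\pi\alpha\le8\varepsilon q+9d+\frac{8v}{\varepsilon^{p-1}\ell^p}.$$
Inserting (3.3) and $q\le2\pi+\kappa$ completes the proof. ∎

**Proposition 3.6.** *There is a constant $C_p$, depending only on $p$, such that every event $A$ as above satisfies*
$$\mathbb E[N\mid A]\le C_p\Big(\frac{\mathbb E[\Psi(\hat w)\mid A]}{s^p}+\ln\frac1{\mathbb P(A)}\Big).$$

*Proof.* Let $H=\ln(1/P_J(A))$, which is the divergence of $Q$ from $P_J$, and let $\Psi_Q=\mathbb E_Q\Psi(\hat w)/s^p$. The chain rule for divergences and Lemma 2.5 give
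$$\mathbb E_Q\sum_{\text{tests}}\kappa\le H,\qquad\mathbb E_Q\sum_{\text{tests}}v\le2^{p-1}\Psi_Q.$$
By definition, $T=\mathbb E_Q\sum_{\text{tests}}\ell_j^p\pi_j$. By Lemma 3.3(b), $V=\mathbb E_Q\sum_{\text{tests}}\ell_j^p\pi_j\alpha$.

Multiply the second inequality of Lemma 3.5 by $\ell_j^p\le1$ and sum over the tests. This gives
$$V\le25\varepsilon T+17H/\varepsilon+8(2/\varepsilon)^{p-1}\Psi_Q.$$
Choose $\varepsilon=1/(50\cdot4^{p+2})$ and apply Lemma 3.4. Since $T$ is finite, the resulting term $T/2$ can be absorbed on the left:
$$T\le2\cdot4^{p+2}\big(17H/\varepsilon+8(2/\varepsilon)^{p-1}\Psi_Q+2^{1-J}m\big).$$
Finally, Lemma 3.3(a), (3.2) and the first inequality of Lemma 3.5 give
$$\mathbb E_QN\le2^p\,\mathbb E_Q\sum_{\text{tests}}\ell_j^p\,q\le2^p(2T+H).$$
As $J\to\infty$, the laws $P_J$ converge to the law of $\zeta$ in total variation. Both $N$ and $\Psi(\hat w)$ are bounded on $A$, so the conclusion follows. ∎

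### 3.3. A dimension-free bound on the active set

**Theorem 3.7.** *Consider problem (2.2) with any convex $h$, with $\|a_i\|\le1$, and with $b=c+s\zeta$ as in (U) or (E). For every $p$-potential $\Psi$ and every $\delta\in(0,1)$,*
$$\mathbb P\Big(b\in D\ \text{ and }\ N>C_p\Big(\frac{\Psi(\hat w)}{s^p}+\ln\frac1\delta\Big)\Big)\le\delta.$$

*Proof.* Suppose that this event has probability greater than $\delta$. For large $r$, so does its intersection $A$ with $\{\|\hat w\|\le r\}$. The event $A$ is saturated, and $\Psi(\hat w)$ is bounded on it because $N\le m$. Averaging the defining inequality over $A$ contradicts Proposition 3.6, since $\ln(1/\mathbb P(A))<\ln(1/\delta)$. ∎

**Remark 3.8.** By complementary slackness, every vector of Lagrange multipliers is supported on $I(b)$. In model (E), the theorem therefore bounds the number of nonzero multipliers whenever multipliers exist.

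The order of the bound is sharp. In $\ell_p$, let the $a_i$ be coordinate functionals, let $c=0$, and let $h=\Psi=\|\cdot\|^p$. Then both $N$ and $\Psi(\hat w)/s^p$ are of order $m$.

The constant $C_p$ produced above is large. In Hilbert spaces, a different argument gives small constants in expectation. It combines integration by parts with an orthogonality relation analogous to the one for Poisson hulls in [15].

**Proposition 3.9.** *Let $X=\mathcal H$, and suppose that $b\in D$ almost surely. Fix $w_0\in\mathcal H$ and put $\sigma^2=\mathbb E\|\hat w-w_0\|^2/s^2$.*

(a) *In model (U), $\ \mathbb E\sum_{i\in I(b)}\zeta_i(1-\zeta_i)^3\le\sigma^2$.*

(b) *In model (E), $\ \mathbb E|I(b)|\le\frac43\sigma^2$.*

*Proof.* We may assume that $\sigma^2<\infty$. Lemma 3.2 with $A=\{b\in D\}$ gives $g_i=\max\{S_i,\zeta_i\}$ almost surely. Let $F$ be the distribution function of $\zeta_i$. Let $\psi$ be bounded and continuous with $\mathbb E\psi(\zeta_i)=0$, and put $G(t)=\int_t^\infty\psi\,dF$. Define
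$$\varphi_i=\psi(\zeta_i)\ \text{ if $i$ is active},\qquad\varphi_i=-G(g_i)/F(g_i)\ \text{ otherwise}.$$

Given $\zeta_{-i}$, the second value is the mean of $\psi(\zeta_i)$ on $\{\zeta_i<S_i\}$. Hence $\mathbb E[Y\varphi_i]=\mathbb E[Y\psi(\zeta_i)]$ for every integrable $Y$ that does not depend on $\zeta_i$ on this set. By Lemma 2.6(a), this applies to $1$, to $g_i$, and to $\varphi_k$ and $\psi(\zeta_k)$ for $k\ne i$. Consequently $\mathbb E\varphi_i=0$, and for $k\ne i$,
$$\mathbb E[\varphi_i\varphi_k]=\mathbb E[\psi(\zeta_i)\varphi_k]=\mathbb E[\psi(\zeta_i)\psi(\zeta_k)]=0.$$
Expanding $\mathbb E\|(\hat w-w_0)/s-\sum_i\varphi_ia_i\|^2\ge0$ now gives
$$\sum_i\mathbb E(2\varphi_ig_i-\varphi_i^2)\le\sigma^2.$$
Moreover,
$$\mathbb E[\varphi_ig_i\mid\zeta_{-i}]=\int_{S_i}^\infty G(t)\,dt,\qquad\mathbb E[\varphi_i^2\mid\zeta_{-i}]=\int_{S_i}^\infty\psi^2\,dF+\frac{G(S_i)^2}{F(S_i)}=\int_{S_i}^\infty\Big(\psi+\frac GF\Big)^2dF.$$
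Here $G^2/F$ is read as $0$ at $0$, and the last equality follows by differentiation in $S_i$.

(a) Take $\psi(t)=(1-t)(3t-1)/2$. On $(0,1)$ we have $G=t(1-t)^2/2$ and $\psi+G/F=t(1-t)$. Thus $2G-(\psi+G/F)^2=t(1-t)^3$. Since $i$ is active exactly when $\zeta_i\ge S_i$, this proves (a).

(b) Take $\psi=\frac32(2F-1)$. Then $G\,dt=\frac32F\,dF$ and $\psi+G/F=\frac32F$. With $z=F(S_i)$,
$$\mathbb E[2\varphi_ig_i-\varphi_i^2\mid\zeta_{-i}]=\tfrac34(1-z)(1+z-z^2)\ge\tfrac34(1-z).$$
The number $1-z$ is the conditional probability that $i$ is active, which proves (b). ∎

## 4. The Support Vector Machine with Random Margins

### 4.1. Hard-margin and soft-margin error bounds

Let $(\mathbf x_i,y_i)_{i=1}^m$ be independent copies of $(\mathbf x,y)\in X^*\times\{-1,1\}$, where $\|\mathbf x\|\le1$. Let $\zeta_1,\dots,\zeta_m$ be uniform on $(0,1)$, independent of each other and of the data. For $s\in(0,1]$, consider
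$$\begin{cases}\displaystyle\min_{w\in X,\ \xi\in\mathbb R^m_+}&h(w)+\sum_{i=1}^mL(\xi_i),\\ \text{s.t.}&y_i\langle\mathbf x_i,w\rangle\ge1-s+s\zeta_i-\xi_i\ \text{ for }i=1,\dots,m.\end{cases} \tag{4.1}$$
Here $h\colon X\to\overline{\mathbb R}$ and $L\colon[0,\infty)\to[0,\infty]$ are convex functions fixed in advance, and $L(0)=0$. The *hard-margin* case is $L=\infty$ on $(0,\infty)$, which forces $\xi=0$.

With $s=0$, problem (4.1) would include the constrained, regularized and soft-margin models of [17]. Taking $s>0$ only relaxes their constraints. We measure the error by
$$R_s(w)=\mathbb P\big(y\langle\mathbf x,w\rangle\le1-s\big),$$
which is at least the probability of misclassification $R_1(w)$.

**Theorem 4.1.** *For each $p\ge2$ there is a constant $C_p'$, depending only on $p$, with the following property. Consider problem (4.1), let $\Psi$ be a $p$-potential on $X$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, if (4.1) has a unique optimal solution $(\hat w,\hat\xi)$, then*
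$$R_s(\hat w)\le\frac{C_p'}m\Big(\frac{\Psi(\hat w)+\sum_{i=1}^m\hat\xi_i^{\,p}}{s^p}+\ln\frac3\delta\Big).$$

*Proof.* Let $\mathcal D$ be the event of unique solvability. Put $\Lambda=\{i\mid\zeta_i\le\frac12\}$ and $n=|\Lambda|$. On $\mathcal D$, let $R=R_s(\hat w)$, and let $K$ be the number of indices in $\Lambda$ whose margin constraint is active.

**Step 1: bounding $K$.** Equip $X\times\mathbb R^m$ with the norm $\max\{\|w\|,\|\xi\|_\infty\}$. Then $\Psi(w)+\sum_i|\xi_i|^p$ is a $p$-potential. Condition on the data, include the requirement $\xi\ge0$ in the objective, and divide the margin constraints by $2$. Problem (4.1) becomes an instance of (2.2) in model (U), with noise scale $s/2$. Since $K\le2^pN$, Theorem 3.7 shows that, outside an event of probability at most $\delta/3$, on $\mathcal D$ we have
$$K\le4^pC_p\Big(\frac{\Psi(\hat w)+\sum_i\hat\xi_i^{\,p}}{s^p}+\ln\frac3\delta\Big). \tag{4.2}$$

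**Step 2: bounding $R$ by $K$.** We use the deletion argument of scenario optimization and stable compression [3, 5, 8], applied only to the indices in $\Lambda$. Condition on $\zeta$. For $Z\subset\Lambda$, let $\mathcal D_Z$ be the event that $\mathcal D$ holds and all indices in $Z$ are inactive.

An inactive index has $\hat\xi_i=0$, since otherwise slightly decreasing $\hat\xi_i$ would contradict unique optimality. By Lemma 2.6(a), on $\mathcal D_Z$ the problem without the examples in $Z$ has a unique solution, with the same weight vector $\hat w$. In addition, $y_i\langle\mathbf x_i,\hat w\rangle>1-s$ for all $i\in Z$.

The examples in $Z$ are independent of the reduced problem. If its weight vector is $w$, they all satisfy the last inequality with probability $(1-R_s(w))^{|Z|}$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal D_Z}(1+R)^{|Z|}\mid\zeta\big]\le1.$$
Average this over the $2^n$ subsets of $\Lambda$. On $\mathcal D$, the average of the integrands is
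$$2^{-n}(2+R)^{n-K}\ge3^{-K}(1+R/2)^n\ge3^{-K}(3/2)^{nR}.$$
Hence
$$\mathbb E\big[\mathbf 1_{\mathcal D}\,3^{-K}(3/2)^{nR}\big]\le1. \tag{4.3}$$
By Markov's inequality, outside an event of probability at most $\delta/3$, on $\mathcal D$ we have
$$nR\ln(3/2)\le K\ln3+\ln(3/\delta). \tag{4.4}$$

**Step 3: conclusion.** If $m<8\ln(3/\delta)$, the theorem is trivial for $C_p'\ge8$. Otherwise, Hoeffding's inequality gives $\mathbb P(n<m/4)\le e^{-m/8}\le\delta/3$. Combining this with (4.2) and (4.4) completes the proof. ∎

We now specialize to the constrained SVM of [17].

**Corollary 4.2.** *Let $\Theta\subset\mathcal H$ be closed and convex, and let $\|\mathbf x\|\le1$. Suppose that some $w^*\in\Theta$ satisfies $y\langle\mathbf x,w^*\rangle\ge1$ almost surely. Let $\hat w$ minimize $\frac12\|w\|^2$ over $w\in\Theta$ subject to $y_i\langle\mathbf x_i,w\rangle\ge\zeta_i$ for $i=1,\dots,m$. Then:*

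(a) *With probability at least $1-\delta$, $\ R_1(\hat w)\le C_2'\big(\|w^*\|^2+\ln(3/\delta)\big)/m$.*

(b) *$\mathbb ER_1(\hat w)\le20\|w^*\|^2/(m+1)$.*

*Proof.* Almost surely $w^*$ is feasible, so the solution exists, is unique, and satisfies $\|\hat w\|\le\|w^*\|$. Part (a) is Theorem 4.1 with $s=1$.

For (b), take $m+1$ examples, and let $B_i$ be the event that the solution $w$ trained without example $i$ satisfies $y_i\langle\mathbf x_i,w\rangle\le0$. This event is independent of $\zeta_i$ and has probability $\mathbb ER_1(\hat w)$. On $B_i$, constraint $i$ is active in the full problem by Lemma 2.6(a). Since $\mathbb E\,\zeta_i(1-\zeta_i)^3=1/20$, Proposition 3.9(a), applied conditionally on the data with $w_0=0$, gives $\frac1{20}\sum_i\mathbb P(B_i)\le\|w^*\|^2$. ∎

**Remark 4.3.** In $\ell_p$ with $p\ge2$, the ball of radius $B\ge2$ realizes every labeling of $\lfloor B^p\rfloor$ coordinate functionals with margin $1$. By the standard lower bound [6], for small $\delta$ no learning method can guarantee an error of smaller order than $\min\{1,(B^p+\ln(1/\delta))/m\}$. Thus the hard-margin bound in Theorem 4.1 with $s=1$ is optimal up to a constant.

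**Remark 4.4.** By Example 2.2(c), the hard-margin bound with $s=1$ is
$$O\Big(\frac{\|\hat w\|_1^2\ln d+\ln(3/\delta)}m\Big)$$
for features in $[-1,1]^d$. The same bound holds with the nuclear norm for $d\times d$ matrix features of operator norm at most $1$, the setting of support matrix machines. In a Hilbert space, the soft-margin bound involves the quantity $\|\hat w\|^2+\|\hat\xi\|_2^2$ used by Shawe-Taylor and Cristianini [19], without their logarithmic factors.

### 4.2. The role of randomization and convexity

The next example shows that neither assumption can be dropped.

**Example 4.5.** Let $e_0,\dots,e_{n+1}$ be orthonormal in $\ell_2$. Let $y=1$, and let $\mathbf x$ be uniform on the points $a_j=(e_0+e_j)/\sqrt2$, $j=1,\dots,n$. Put
$$w_0=\sqrt2\,(e_0+4e_{n+1}),\qquad w_j=\sqrt2\,(e_0-3e_j)\quad(1\le j\le n).$$
A convex combination $w=\sum_{j=0}^n\theta_jw_j$ satisfies
$$\langle a_j,w\rangle=1-3\theta_j,\qquad\|w\|^2=2+32\theta_0^2+18\sum_{j\ge1}\theta_j^2\le34.$$
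In particular, $w_0$ has margin $1$ almost surely. Take $m=\lceil n\ln n\rceil$. By the Poisson limit in the coupon collector problem, with probability tending to $1/e$ exactly one point $a_j$ is absent from the sample. On this event, consider minimizing $\frac12\|w\|^2$ over $\Theta$ under the margin constraints.

(a) Let $\Theta=\operatorname{co}\{w_0,\dots,w_n\}$, with the usual margins $1$. The solution is $\frac9{25}w_0+\frac{16}{25}w_j$.

(b) Let $\Theta$ be the nonconvex set $\{w_0,\dots,w_n\}$, with the random margins $\zeta_i$. The solution is $w_j$.

Both solutions misclassify $a_j$, so their error is $1/n\sim(\ln m)/m$.

### 4.3. A characterization of super-reflexive spaces

Finally, we show that the geometric assumption cannot be weakened.

**Theorem 4.6.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is super-reflexive.*

(b) *For every $B>0$ there is $C$ such that every problem (2.2) in model (U) with $s=1$, and with $\operatorname{dom}(h)$ contained in the ball of radius $B$, satisfies*
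$$\mathbb E\big[\,|\{i\in I(b)\mid\zeta_i\le\tfrac12\}|\,;\ b\in D\big]\le C.$$

(c) *For every $B>0$ there is $C$ such that every hard-margin problem (4.1) with $s=1$, and with $\operatorname{dom}(h)$ contained in the ball of radius $B$, satisfies*
$$\mathbb E\big[R_1(\hat w)\,;\ \text{the solution exists and is unique}\big]\le C/m.$$

*If $X$ is not super-reflexive, then for all large $m$ there are a polyhedral convex $h$ with domain in the ball of radius $24$ and a distribution separated with margin $1$ by a point of $\operatorname{dom}(h)$, with the following property. With probability at least $1/2$, the problem in (c) has a unique solution and*
$$R_1(\hat w)\ge\frac{c_0\ln m}{m\ln\ln m},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* (a)$\Rightarrow$(b). Theorem 2.3 gives a potential that is bounded on every ball. Integrate the tail bound of Theorem 3.7.

(b)$\Rightarrow$(c). Use the notation from the proof of Theorem 4.1. Inequality (4.3) holds in every Banach space. Together with $x\le e^x$, it gives
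$$\ln(3/2)\,\mathbb E[nR;\mathcal D]\le1+(\ln3)\,\mathbb E[K;\mathcal D].$$
The right side is bounded by (b), applied conditionally on the data. Also $m\,\mathbb E[R;\mathcal D]\le4\,\mathbb E[nR;\mathcal D]+me^{-m/8}$, and (c) follows.

It remains to prove the last assertion, which yields (c)$\Rightarrow$(a). We construct a linear program whose solution follows a path in a tree and misclassifies every unsampled node on that path.

**Step 1: the features.** Let $n$ be the largest integer with $(n+1)^n\le m$, so that $n\sim\ln m/\ln\ln m$. Consider words over the alphabet $\{0,\dots,n\}$. Call the words of length less than $n$ *nodes*, and the words of length $n$ *leaves*. There are at most $m/n$ nodes.

List the leaves in lexicographic order, followed by the nodes in any order. Theorem 2.4 gives vectors $u_l$ and functionals $u_l^*$ indexed by this list. For a real function $\phi$ on the list, with the convention $\phi(0)=0$ before the first position, the functional
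$$a_\phi=\frac16\sum_k\big(\phi(k)-\phi(k-1)\big)u_k^*$$
satisfies $\langle a_\phi,12u_l\rangle=\phi(l)$ for all $l$. Its norm is at most $1$ if the variation $\sum_k|\phi(k)-\phi(k-1)|$ is at most $6$.

For a node $v$, define $\phi_v$ to be

- $1-j/n$ on the leaves that begin with $vj$, for $j=0,\dots,n$;
- $1$ on all other leaves;
- $-1$ at the node $v$, and $0$ at all other nodes.

The leaves below $v$ form a block on which $\phi_v$ decreases from $1$ to $0$, so the variation is at most $6$. Put $a_v=a_{\phi_v}$. Let $a_*$ correspond to the function equal to $1$ on leaves and $0$ on nodes.

Let $y=1$. Let $\mathbf x=a_v$ with probability $1/m$ for each node $v$, and let $\mathbf x=a_*$ otherwise.

**Step 2: the constraint set.** Put $\eta=m^{-2}$ and
$$d_{2j}=\frac jn,\qquad d_{2j+1}=\frac{j+1-\eta}n\qquad(0\le j\le n).$$
Let $\mathcal P$ be the polytope of arrays $z_{v,k}\ge0$, indexed by nodes $v$ and $0\le k\le2n+1$, that satisfy
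$$\sum_kz_{v,k}=\mu_v,\qquad\text{where }\mu_\emptyset=1\text{ and }\mu_{vj}=z_{v,2j}+z_{v,2j+1}.$$
Thus $\mu$ is a unit flow from the root to the leaves. Define the linear map
$$w(z)=12\sum_{\text{leaves }l}\mu_lu_l+\frac{12(1-\eta)}n\sum_{\text{nodes }v}\ \sum_{j=0}^nz_{v,2j+1}\,u_v.$$
The flow has total mass $1$ at each depth, so $\|w(z)\|\le24$. Direct substitution gives
$$\langle a_*,w(z)\rangle=1,\qquad\langle a_v,w(z)\rangle=1-\sum_kz_{v,k}d_k. \tag{4.5}$$
The flow that always uses $k=0$ has margin $1$ on every feature.

Let $\beta_v$ be the minimum of $1-\zeta_i$ over the examples with $\mathbf x_i=a_v$, and let $\beta_v=\infty$ if there are none. By (4.5), the margin constraints become
$$\sum_kz_{v,k}d_k\le\beta_v\quad\text{for every node }v. \tag{4.6}$$

**Step 3: a lexicographic objective.** Put $G_t(z)=\sum_{|v|=t}\sum_kz_{v,k}e^{-d_k}$. Minimize $(G_0,\dots,G_{n-1})$ lexicographically over $\mathcal P$ subject to (4.6). Any feasible choice at the first few depths extends to a feasible flow, by using $k=0$ afterwards.

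With probability at least $1-m\eta$, every number $1-\zeta_i$ lies in one of the intervals $[d_{2j},d_{2j+1}]$. Assume this event, and consider a node with $\mu_v=1$. Since $e^{-d}$ is strictly convex and decreasing, $\sum_kz_{v,k}e^{-d_k}$ has a unique minimizer among the probability vectors satisfying (4.6). If $\beta_v\in[d_{2j},d_{2j+1}]$, it is supported on $\{2j,2j+1\}$. If $\beta_v=\infty$, it is supported on $\{2n+1\}$.

In either case all the mass passes to one child. By induction, the lexicographic minimizer $\hat z$ is unique and follows the path $v_0=\emptyset,v_1,\dots,v_{n-1}$, where $v_{t+1}$ is obtained by appending $\min\{\lfloor n\beta_{v_t}\rfloor,n\}$ to $v_t$. At every unsampled node of this path, (4.5) gives the score $1-d_{2n+1}<0$.

The same rule defines the path for every sample. Condition on the examples located at $v_0,\dots,v_{t-1}$ and on their margins. These determine $v_t$. Each remaining example lies at $v_t$ independently with probability $1/(m-t)$. Thus $v_t$ is unsampled with conditional probability at least
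$$\Big(1-\frac1{m-n}\Big)^m\ge\frac13$$
for large $m$. The number of unsampled nodes on the path therefore stochastically dominates a binomial variable with parameters $n$ and $1/3$. Consequently, for large $m$, with probability at least $3/4$ the minimizer $\hat z$ is unique and
$$R_1(w(\hat z))\ge\frac n{4m}.$$

**Step 4: a real-valued objective.** For each sample, the feasible set is a polytope. Comparing its finitely many vertices shows that a unique lexicographic minimizer is also the unique minimizer of $\sum_t\lambda^tG_t$ for all sufficiently small $\lambda>0$. Choose a deterministic $\lambda$ for which this fails with probability at most $1/4$, and define
$$h(w)=\min\Big\{\sum_{t=0}^{n-1}\lambda^tG_t(z)\ \Big|\ z\in\mathcal P,\ w(z)=w\Big\},$$
with $\min\emptyset=\infty$. This function is polyhedral and convex, and its domain lies in the ball of radius $24$. With probability at least $1/2$, problem (4.1) has the unique solution $w(\hat z)$, and its error is at least $n/(4m)$. ∎

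**Remark 4.7.** Super-reflexivity is not necessary for learning with a margin. There are nonreflexive spaces of type $2$ [11]. Their margin classes have finite fat-shattering dimension, so other learning methods attain the rate $O(1/m)$ on every ball; see [1]. Theorem 4.6 identifies the smaller class of spaces in which random margins secure this rate uniformly over the choice of the convex regularizer.
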